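# Lower Bounds for Robust Reinforcement Learning against Stationary Perturbations on State Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The state-adversarial Markov decision process (SA-MDP) of Zhang et al. assumes that the adversary perturbs a state in the same way at every visit. This loses no generality for stationary Markovian policies. We show that for history-dependent policies it can make optimal defense exponentially more demanding. Let $H=1/(1-\gamma)$. Against an unrestricted adversary, $O(|\mathcal S|\log H)$ bits of memory always suffice for any fixed accuracy in normalized value. Against stationary adversaries, we construct an SA-MDP with $O(\log H)$ states in which some policy guarantees value $0.99$, but guaranteeing more than $0.01$ takes $\Omega(H/\log H)$ bits. This is tight up to logarithmic factors. For stationary deterministic adversaries we also settle the complexity of planning. Approximating the optimal robust value to a small constant is EXPSPACE-complete when $\gamma$ is given in binary, and deciding whether some policy loses nothing under attack is 2EXPTIME-complete. Against an unrestricted adversary both problems are in EXPTIME. These lower bounds hold for $\ell_\infty$ perturbations of one-dimensional states.

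## 1 Introduction

An agent whose observations can be perturbed should perform well under the worst perturbation. Zhang et al. [1] formalized this requirement as the SA-MDP. They showed that no stationary Markovian policy need be optimal from every state, and suggested studying history-dependent policies. Later work confirmed that memory helps, both in experiments with recurrent networks [2] and in theory [3].

The theory in [1] rests on its Assumption 1: the adversary is a fixed map $\nu$ from states to observations. More general adversaries were left for future work. The assumption describes a miscalibrated sensor, or an attack computed from a frozen network. It also looks like a simplification, because the agent faces an ordinary partially observable MDP (POMDP) once $\nu$ is known.

We ask how far robustness can be improved under this assumption by giving the agent memory, and at what cost. The improvement can be almost the whole range of values, and obtaining it can require a memory almost as long as the history. The reason is that an agent that knows neither its state nor $\nu$ cannot tell which past observations were evidence about $\nu$. Our contributions are as follows.

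- We give an SA-MDP with $O(\log H)$ states in which every policy with nontrivial robust value needs $\Omega(H/\log H)$ bits, and so doubly exponentially many memory states in $|\mathcal S|$. A variant gives $H^{1-o(1)}$ bits against randomized adversaries with any fixed number of internal states.
- We show that under Assumption 1, with $\gamma$ in binary, distinguishing robust value $1$ from robust value at most $0.01$ is EXPSPACE-complete.
- We show that under Assumption 1, deciding whether a lossless defense exists is 2EXPTIME-complete. Without the assumption the problem is in EXPTIME, so this separation is unconditional.

## 2 Related Work

**Robustness to Perturbed State Observations.** Zhang et al. [2] observed that a fixed adversary induces a POMDP, and trained LSTM policies against learned adversaries. McMahan et al. [4] proved that optimal defense is NP-hard. The closest work on SA-MDPs is by Kaplowitz et al. [3], who study approximate equilibria with history-dependent policies. They show that such policies can strictly outperform Markovian ones, and that a policy optimal from every state may still not exist. We therefore fix the initial state.

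**Fixed but Unknown Environments.** Bovy et al. [5] showed that fixed and time-varying uncertainty can give different values in robust POMDPs. For an explicit list of fully observed environments, almost-sure reachability is PSPACE-complete and can need exponentially many memory states [6]. Kupferman et al. [7] studied synthesis against environments of bounded size. Safety games with imperfect information are EXPTIME-complete [8], and exact value thresholds are undecidable already for POMDPs [9]. The latter is why we study approximation and losslessness. Our instances are ordinary tabular SA-MDPs, with no succinct encoding of the states.

**Streaming and Interactive Proofs.** Our memory example embeds the *needle problem* from streaming [10, 11, 12]. We include a short one-pass information argument, and claim no new streaming bound. Checking a prover's computation by secret fingerprints goes back to work on space-bounded verifiers [13, 14], and we use a polynomial fingerprint in the style of [15]. The new step in our hardness proofs is a construction in which the adversary's map stores the verifier's secret key.

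## 3 Methodology

### 3.1 SA-MDP with History-Dependent Policies

**Notations.** An SA-MDP has finite state and action sets $\mathcal S,\mathcal A$, nonempty perturbation sets $B(s)\subseteq\mathcal S$, rewards $R(s,a)\in[0,1]$, transitions $P$, a discount $\gamma\in(0,1)$ and an initial state $s_0$. Put $H=1/(1-\gamma)$. At time $t$ the adversary shows $o_t\in B(s_t)$, the agent draws $a_t\sim\pi(\cdot\mid o_0,a_0,\dots,o_t)$, and $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. The agent knows the model. Its normalized value is
$$J(\pi,\nu)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t)\in[0,1].$$

**Assumption 1** (from [1]). *The adversary is a function $\nu$ with $\nu(s)\in B(s)$, and $o_t=\nu(s_t)$ for all $t$.*

We compare three classes of adversaries.

- $\mathcal N_{\rm det}$ consists of those satisfying Assumption 1. There are $\prod_s|B(s)|$ of them.
- $\mathcal N_K$ consists of those with $K$ internal states. Given its internal state and $s_t$, such an adversary draws $o_t$ and its next internal state from a fixed distribution. Thus $\mathcal N_1$ is the class of stationary stochastic adversaries.
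- $\mathcal N_{\rm all}$ consists of all randomized adversaries that see the full history.

For each class let $\mathrm{val}_\bullet=\sup_\pi\inf_{\nu\in\mathcal N_\bullet}J(\pi,\nu)$. Against a stationary Markovian policy all these classes are equally strong, because the adversary then solves an MDP [1, Lemma 1].

**Definition 1** (Memory). *A $b$-bit policy has at most $2^b$ memory states. It draws its action and its next memory state from a distribution determined by its current memory state and observation.*

Our lower bounds also allow the policy a free clock and a free random seed. We first record what is achievable.

**Theorem 1** (Upper bounds on memory). *Let $0<\varepsilon\le1/2$. Every policy can be replaced by a $b$-bit policy, losing at most $\varepsilon$ in worst-case value, where*

1. *$b=|\mathcal S|\log_2\lceil H/\varepsilon\rceil$ against $\mathcal N_{\rm all}$;*
2. *$b=|\mathcal S||\mathcal N_{\rm det}|\log_2\lceil H/\varepsilon\rceil$ against $\mathcal N_{\rm det}$;*
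3. *$b=O(H\log(1/\varepsilon)\log(2|\mathcal S||\mathcal A|))$ against any class.*

The proof uses the standard device of continuation values [16]. In part 1 there is one such value per state. In part 2 there is one per state and adversary, which is exponentially more. We next show that an exponential increase is unavoidable.

### 3.2 Memory Needed against Stationary Adversaries

Call an SA-MDP *one-dimensional* if its states are real numbers and $B(s)$ consists of the states within a fixed distance of $s$. Every result stated for such instances also holds with sets satisfying $s\in B(s)$ and $|B(s)|\le3$ instead.

**Theorem 2** (Memory lower bound). *For every $\delta\in(0,1/2)$ there is $c>0$ such that, for all sufficiently large $H$, some one-dimensional SA-MDP with two actions and $O(\log H)$ states has the following properties.*

1. *Some policy has value at least $1-\delta$ against every stationary adversary, deterministic or stochastic.*
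2. *Every policy with at most $cH/\log H$ bits has value at most $\delta$ against some $\nu\in\mathcal N_{\rm det}$.*
3. *Some adversary with two internal states holds every policy to value at most $\delta$.*

The environment usually displays a random word. Occasionally it passes through a chain of states whose displayed word is chosen by the adversary, and the agent must stop at the end of this chain. A stationary adversary eventually exposes the chain or repeats its word. To notice the repetition, the agent must remember something about a constant fraction of the words it has seen. Appendix A gives the details.

The lower bound is $2^{\Omega(|\mathcal S|)}$ bits. For $|B(s)|\le 3$ and $H=2^{O(|\mathcal S|)}$, Theorem 1(2) gives a matching $2^{O(|\mathcal S|)}$. Theorem 1(3) shows that the dependence on $H$ is tight up to logarithmic factors. Part 3 of Theorem 2 shows that Assumption 1 can change the robust value from almost $0$ to almost $1$.

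Allowing the adversary a few internal states does not remove the lower bound.

**Theorem 3** (Finite-state adversaries). *Fix $K\ge1$ and $\delta\in(0,1/2)$. For all sufficiently large $H$ there is a two-action SA-MDP with $O(\log^2H)$ states, and $\ell_\infty$ perturbations in dimension $O(\log\log H)$, such that $\mathrm{val}_K\ge1-\delta$. Every policy that guarantees more than $\delta$, even against $\mathcal N_{\rm det}$ alone, needs $H^{1-o(1)}$ bits.*

### 3.3 Computation Needed against Stationary Adversaries

The input is now an SA-MDP given by explicit tables, with all numbers, including $\gamma$, written as rationals in binary.

**Theorem 4** (Approximating the robust value). *Fix $\delta\in(0,1/2)$.*

1. *The value $\mathrm{val}_{\rm det}$ can be approximated to within $\delta$ in exponential space. Distinguishing $\mathrm{val}_{\rm det}=1$ from $\mathrm{val}_{\rm det}\le\delta$ is EXPSPACE-complete.*
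2. *Distinguishing $\mathrm{val}_1\ge1-\delta$ from $\mathrm{val}_1\le\delta$ is EXPSPACE-hard.*
3. *The value $\mathrm{val}_{\rm all}$ can be approximated to within $\delta$ in exponential time.*

*Both hardness results hold for one-dimensional instances with three actions.*

Call a policy *lossless* against a class if, against every adversary in the class, it attains the optimal value of the unperturbed MDP.

**Theorem 5** (Lossless defense). *Deciding whether a lossless policy against $\mathcal N_{\rm det}$ exists is 2EXPTIME-complete, even for one-dimensional instances with three actions and $\gamma=1/2$. Against $\mathcal N_{\rm all}$ the problem is in EXPTIME.*

By the time hierarchy theorem, the first problem is not in EXPTIME.

Both hardness proofs make the environment check a computation supplied by the agent. Fingerprinting a tape of length $2^n$ needs a secret key of about $n\log n$ bits in our scheme. An environment with polynomially many states cannot store this key, but $\nu$ can. There are three obstacles to using $\nu$ in this way.

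- **Transitions do not depend on observations.** We make the agent report each displayed key bit through its action.
- **The agent could lie or learn the key.** We hide each real request among many decoys whose answers the environment knows.
- **The map $\nu$ sees the whole state.** A key bit could therefore depend on the checker's working memory. We rotate that memory through all its values during each request. Any dependence exposes the request as real, and the agent can then stay safe forever.

Appendix C gives the construction.

## Broader Impact

Our results suggest caution in carrying Assumption 1 over to recurrent agents. Such an agent can withstand every stationary attack and still fail against an attacker with one bit of memory.

The results are worst-case statements, and we report no experiments. The horizon is exponential in the number of states in Theorem 2, and superpolynomial in Theorems 3 and 4. The loss detected in Theorem 5 may be extremely small. The extra resources are the cost of *exploiting* stationarity: an agent content with $\mathrm{val}_{\rm all}$ can always use Theorem 1(1).

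# Appendix

- Appendix A gives the example behind Theorems 2 and 3.
- Appendix B proves Theorem 1 and the upper bounds in Theorems 4 and 5.
- Appendix C proves the hardness results.

## A An Example of SA-MDP That Requires Long Memory

### A.1 Perturbation sets

All our constructions use the same perturbation sets. Let $\Sigma=\{-1,+1\}^D$. Each reachable state is either *free*, or *fixed* with a symbol in $\Sigma\cup\{\#\}$. For each symbol we add an unreachable absorbing state, its *marker*. The initial state and two absorbing states $\top,\bot$ have symbol $\#$.

Place the states at distinct points of $\mathbb R^D$, with distances measured in $\ell_\infty$:

- free states lie within $1/10$ of the origin;
- the marker of $\sigma\in\Sigma$ lies at $\sigma$;
- fixed states with symbol $\sigma\in\Sigma$ lie within $1/10$ of $2\sigma$;
- states with symbol $\#$, and their marker, lie within $1/10$ of $(5,0,\dots,0)$.

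Let $B(s)$ be the set of states within distance $11/10$ of $s$. The *display* of an observation is its symbol if it is a marker or a fixed state, and $\varnothing$ if it is free. We use only two properties.

**(P1)** At a fixed state the display always equals the state's symbol. At a free state it lies in $\Sigma\cup\{\varnothing\}$.

**(P2)** At a fixed state the adversary may show the marker of its symbol. At a free state it may show the marker of any $\sigma\in\Sigma$.

Both properties survive if $B(s)$ is reduced to $s$ and the markers in (P2). For $D=1$ this gives $|B(s)|\le3$.

### A.2 The environment

Put $d=2^D$. After $s_0$, time is divided into rounds of $2n$ steps. Independently, each round is *real* with probability $\rho$ and a *decoy* otherwise.

- A real round visits free states $r_1,\dots,r_{2n}$.
- A decoy round visits fixed states $f_{1,\sigma_1},f_{2,\sigma_1},\dots,f_{2n-1,\sigma_n},f_{2n,\sigma_n}$. The $\sigma_i$ are independent and uniform in $\Sigma$, and $f_{j,\sigma}$ has symbol $\sigma$.

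Actions matter only at the last step of a round. Action `wait` starts the next round. Action `claim` leads to $\top$ from a real round and to $\bot$ from a decoy. The reward is $1$ at $\top$ and $0$ elsewhere. There are $O(nd)$ states.

For Theorem 2 take $K=D=1$. For Theorem 3 take $D=\lceil\log_2\log_2H\rceil$. In both cases set
$$\theta=\frac\delta3,\qquad n=\lceil2\log_dH\rceil,\qquad \Lambda=K^n,\qquad T=\Big\lfloor\frac{\theta H}{3n}\Big\rfloor,\qquad \rho=\frac{4\Lambda}{\theta T}.$$
Then $\Lambda=H^{o(1)}$, so $\rho\to0$ as $H\to\infty$.

### A.3 A policy with long memory succeeds

Call a round *consistent* if its displays have the form $\sigma_1,\sigma_1,\dots,\sigma_n,\sigma_n$ with all $\sigma_i\in\Sigma$. Its *word* is then $(\sigma_1,\dots,\sigma_n)$.

**Lemma 1.** *Consider the policy that claims at the first round that is inconsistent or repeats an earlier word. Its value is at least $1-\delta$ against every adversary in $\mathcal N_K$.*

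*Proof.* Fix the adversary. In each internal state, at most one symbol is displayed at $r_{2i}$ with probability greater than $1/2$. Let $\Sigma_i$ collect these symbols over all internal states, so $|\Sigma_i|\le K$. Call a round *good* if it is real and either is inconsistent or has its word in $\prod_i\Sigma_i$.

In a real round, consider the first $i$ for which the display at $r_{2i-1}$ is outside $\Sigma_i$. If there is no such $i$, or if that display is $\varnothing$, the round is good. Otherwise the next display differs from it with conditional probability at least $1/2$, and then the round is good. So each round is good with probability at least $\rho/2$, given the past.

By the pigeonhole principle, the policy claims no later than the $(\Lambda+1)$-st good round. The expected index of that round is at most $2(\Lambda+1)/\rho\le\theta T$. By Markov's inequality, the policy claims within $T$ rounds with probability at least $1-\theta$.

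By (P1), a decoy is consistent, and its word is uniform and independent of the past. The probability of claiming in a decoy within $T$ rounds is therefore at most $T^2/d^n\le\theta$.

A correct claim within $T$ rounds is worth at least $\gamma^{2nT+1}\ge1-\theta$. The value is thus at least $(1-2\theta)(1-\theta)\ge1-\delta$. ∎

### A.4 Policies with short memory fail

**Lemma 2.** *There is $c_\delta>0$ such that the following holds for large $H$. If $b+1\le c_\delta H/(n\Lambda^6)$, then every $b$-bit policy has value at most $\delta$ against some $\nu\in\mathcal N_{\rm det}$.*

*Proof.* For $X\in\Sigma^n$, let $\nu_X$ show the marker of $X_i$ at $r_{2i-1}$ and $r_{2i}$, and the appropriate marker at each fixed state. Draw $X$ uniformly. It suffices to bound the average value. We may therefore fix the policy's randomness, which leaves a deterministic rule that may depend on time.

The policy receives one word per round: $X$ in a real round, and a fresh uniform word otherwise. Add an absorbing memory state entered at the first claim, and let the stream of words continue afterwards. There are at most $2^{b+1}$ memory states.

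*Blocks.* Put
$$T'=\lceil H/(\theta n)\rceil,\qquad L=\rho T',\qquad m=\lfloor\theta/(\rho L)\rfloor,\qquad \eta=\sqrt{(b+1)/m}.$$
For large $H$ we have $1\le L=O_\delta(\Lambda)$, $1\le m\le T'$ and $m=\Omega_\delta(H/(n\Lambda^2))$. A claim after round $T'$ is worth at most $\gamma^{2nT'}\le e^{-2/\theta}\le\theta$.

Cover the first $T'$ rounds by $\lceil T'/m\rceil\le2T'/m$ consecutive blocks of $m$ rounds. Some block contains two real rounds with probability at most
$$\frac{2T'}m\cdot\frac{(m\rho)^2}2=Lm\rho\le\theta.$$
Condition on this not happening, and on which blocks are *occupied* by a real round. Let $k$ be their number. The positions of the real rounds within these blocks are independent and uniform.

*One block.* Let $U$ be the uniform law on words. Let $\lambda_j$ be the law of the memory after $j$ blocks of independent uniform words. Suppose that $(X,\text{memory})$ enters block $j$ with law $U\otimes\lambda_{j-1}$. If the block is unoccupied, the pair leaves with law $U\otimes\lambda_j$.

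If the block is occupied, let $i^*$ be the real position. The words $Y_1,\dots,Y_m$ are independent and uniform, they are independent of $i^*$ and of the entering memory, and $X=Y_{i^*}$. This has two consequences.

First, the time of the first claim is independent of $i^*$. So the policy wins in this block with probability at most $1/m$.

Second, the leaving memory $Z$ has law $\lambda_j$. By convexity of KL divergence and independence of the words,
$$\mathrm{KL}\big(\mathrm{law}(X,Z)\,\|\,U\otimes\lambda_j\big)\le\frac1m\sum_{i=1}^mI(Y_i;Z)\le\frac{I(Y_1,\dots,Y_m;Z)}m\le\frac{(b+1)\ln2}m.$$
By Pinsker's inequality, the leaving pair is within total variation distance $\eta$ of $U\otimes\lambda_j$.

*All blocks.* Each block acts on $(X,\text{memory})$ as a Markov kernel, and kernels do not increase total variation distance. By induction, the actual pair entering block $j$ is within $k\eta$ of $U\otimes\lambda_{j-1}$. The conditional probability of winning within the blocks is therefore at most $k(k\eta+1/m)\le2k^2\eta$.

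Without conditioning, the number of real rounds in the blocks is binomial with mean at most $2L$. Its second moment is at most $6L^2$. The average value is consequently at most $2\theta+12L^2\eta$. This is at most $\delta$ whenever
$$b+1\le\frac{\theta^2m}{144L^4},$$
and the right side is $\Omega_\delta(H/(n\Lambda^6))$. ∎

**Proof of Theorems 2 and 3.** For $K=D=1$ we have $\Lambda=1$ and $n=O(\log H)$. Lemmas 1 and 2 give parts 1 and 2 of Theorem 2.

For part 3, the adversary draws a fresh sign at $r_{2i-1}$, shows its marker, and repeats it at $r_{2i}$. It shows markers at all fixed states. The stream is then independent of which rounds are real, so every policy wins with probability at most $\rho\le\delta$.

For Theorem 3 we have $nd=O(\log^2H)$ and $n\Lambda^6=H^{o(1)}$, and the same lemmas apply. ∎

## B Proofs for the Upper Bounds

**Proof of Theorem 1.** Let $W_\pi(s)$ be the worst-case value of $\pi$ against $\mathcal N_{\rm all}$ from state $s$. Let $\pi_{oa}$ be the continuation of $\pi$ after a first observation $o$ and action $a$. The adversary can choose its continuation separately after each transition, so
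$$W_\pi(s)=\min_{o\in B(s)}\sum_a\pi(a|o)\Big[(1-\gamma)R(s,a)+\gamma\sum_{s'}P(s'|s,a)W_{\pi_{oa}}(s')\Big].\tag{1}$$

Partition $[0,1]^{\mathcal S}$ into $\lceil H/\varepsilon\rceil^{|\mathcal S|}$ cells of diameter at most $\eta=\varepsilon/H$ in the sup norm. For each cell containing some $W_\pi$, choose one such policy as its representative. The representatives are the memory states. In memory state $\pi$, on observing $o$, draw $a\sim\pi(\cdot|o)$ and move to the representative of $\pi_{oa}$.

Let $e$ be the largest sup-norm difference between a representative's value vector and that of the new policy started in the corresponding memory state. Equation (1) gives $e\le\gamma(\eta+e)$. Starting from the representative of the given policy, the total loss is at most $\eta+e\le\eta H=\varepsilon$. This proves part 1.

For part 2, use instead the vector $W_\pi(s,\nu)$ of values from $s$ against each $\nu\in\mathcal N_{\rm det}$. It satisfies (1) with $\nu$ held fixed and $o=\nu(s)$. The same argument applies in dimension $|\mathcal S||\mathcal N_{\rm det}|$.

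For part 3, store the history and follow the given policy for $\lceil H\ln(1/\varepsilon)\rceil$ steps. Later rewards contribute at most $\varepsilon$. ∎

**Upper bounds in Theorem 4.** Fix a rational $0<\varepsilon\le\delta/2$. Truncating at $T=\lceil H/\varepsilon\rceil$ steps changes every value by at most $\varepsilon$. Both $T$ and $|\mathcal N_{\rm det}|$ are at most exponential in the input length.

Against $\mathcal N_{\rm det}$ the truncated game is finite, and the agent has perfect recall. By the minimax theorem its value is $\min_\mu\max_\pi\mathbb E_{\nu\sim\mu}J(\pi,\nu)$. Restricting the entries of $\mu$ to multiples of $1/\lceil|\mathcal N_{\rm det}|/\varepsilon\rceil$ changes this by at most $\varepsilon$.

Enumerate these $\mu$. For each, compute the maximum by depth-first recursion over histories, carrying the unnormalized probability of each pair $(s,\nu)$. The depth, the number of pairs and all bit lengths are at most exponential. So exponential space suffices.

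Against $\mathcal N_{\rm all}$, equation (1) generates the set of $(t+1)$-step value vectors from the set of $t$-step vectors, starting from $\{0\}$. Put $\eta=1/\lceil(|\mathcal A|+1)H/\varepsilon\rceil$. Restrict action probabilities to multiples of $\eta$, and round each resulting vector to multiples of $\eta$.

The Hausdorff errors satisfy $e_{t+1}\le\gamma e_t+(|\mathcal A|+1)\eta$, so $e_T\le\varepsilon$. Each step enumerates one action distribution per observation and one continuation vector per pair $(o,a)$. This is $(2/\eta)^{\mathrm{poly}(|\mathcal S|,|\mathcal A|)}$ choices. Returning the largest $s_0$-coordinate after $T$ steps takes exponential time in total. ∎

**Upper bounds in Theorem 5.** Compute the optimal functions $V^*,Q^*$ of the unperturbed MDP. The normalized loss of a policy against an adversary equals
$$(1-\gamma)\,\mathbb E\sum_t\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big).$$
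A policy is therefore lossless exactly when it never has positive probability of taking an action that is suboptimal at the true state.

This is a safety condition, and the subset construction [8] applies. A position is the set $Z\subseteq\mathcal S\times\mathcal N_{\rm det}$ of pairs consistent with the history. The opponent picks an observation $o$ produced by some pair in $Z$. The agent must pick an action $a$ that is optimal at $s$ for every $(s,\nu)\in Z$ with $\nu(s)=o$. The next position is
$$\{(s',\nu):(s,\nu)\in Z,\ \nu(s)=o,\ P(s'|s,a)>0\}.$$
This game is solvable in time polynomial in its size, which is at most doubly exponential. Against $\mathcal N_{\rm all}$, use subsets of $\mathcal S$ and the condition $o\in B(s)$. The size is then singly exponential. ∎

## C Proofs for the Hardness Results

**Definition 2** (Keyed verifier). *A keyed verifier is a deterministic automaton with state set $\mathbb Z_C$, including absorbing accepting and rejecting states. It is run with a key $\kappa\in\{\pm1\}^\ell$. In round $t$, with $i=t\bmod\ell$, it reads $\kappa_i$, then a bit from a prover, then a fair public coin. Its next state is determined by its current state, $i$ and these three bits. The prover sees the coins and nothing else.*

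### C.1 A stationary adversary can store the key

**Lemma 3.** *From a keyed verifier and rationals $\rho,\gamma\in(0,1)$, one can build in polynomial time a one-dimensional SA-MDP with three actions and unperturbed optimal value $1$, with the following properties.*

1. *A lossless policy against $\mathcal N_{\rm det}$ exists if and only if some prover is never rejected, for any key and any coins. In that case also $\mathrm{val}_1\ge1-1/(2^C-1)$.*
2. *Suppose every prover is rejected within $Q\ge1$ rounds with probability at least $1-\alpha$, over a uniform key and the coins. Then*
$$\mathrm{val}_{\rm det}\le\alpha+2\rho+\tfrac12Q\sqrt\rho+5(1-\gamma)QC/\rho.$$

*Proof.* **Construction.** Use Appendix A.1 with $D=1$. The actions are `next`, $+$ and $-$. The reward is $0$ at $\bot$ and $1$ elsewhere. The initial state leads to the verifier's first round.

A round with key index $i$ and verifier state $c$ begins with a *read*, which is a sequence of *cycles* of two kinds.

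- A *decoy cycle* draws a uniform sign $\sigma$ and passes through $C$ fixed states with symbol $\sigma$. The *prescribed actions* are `next`, taken $C-1$ times, followed by $\sigma$. Any other action leads to $\bot$. These states store $i$, $c$, the position in the cycle, and the key bit recorded in this read, if any.
- The *real cycle* starts at the free state $r_{i,c}$. Action `next` moves from $r_{i,j}$ to $r_{i,j+1}$, with $j\in\mathbb Z_C$. Action $\sigma$ at $r_{i,j}$ ends the cycle. It records $\sigma$ as the key bit and $j+1$ as the verifier's state.

Under the prescribed actions, the real cycle visits every $r_{i,j}$ and restores the verifier's state to $c$.

Until the real cycle has occurred, each new cycle is real with probability $\rho$ and a decoy otherwise. Afterwards, at the end of each cycle, the read ends with probability $\rho$ and otherwise continues with a decoy.

After the read comes a fixed state with symbol $\#$. The action there is the prover's bit, with `next` counting as $+$. Then comes a fixed state whose symbol is the public coin. Finally the verifier's transition is applied. Acceptance leads to $\top$, rejection to $\bot$, and anything else to the next round.

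There are $O(\ell C^2)$ states. Without perturbations, the agent follows the prescribed actions until it reaches a free state and then plays `next` forever. So the unperturbed optimal value is $1$.

For a key $\kappa$, let $\nu_\kappa\in\mathcal N_{\rm det}$ show the marker of $\kappa_i$ at every $r_{i,j}$, and the appropriate marker at every fixed state. Against $\nu_\kappa$ each cycle displays a single sign. A *deviation* is a departure from the prescribed actions for that sign.

**Part 1, from prover to policy.** Take a prover that is never rejected. If a cycle displays $\varnothing$ or two different signs, call it *exposed*. By (P1) an exposed cycle is real, and the policy then plays `next` forever. Otherwise it follows the prescribed actions and sends the prover's bits.

Against $\nu\in\mathcal N_{\rm det}$, every unexposed real cycle with index $i$ records the same sign. The verifier therefore runs with a fixed key, and $\bot$ is never reached.

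Against $\nu\in\mathcal N_1$, the $C$ displays of a real cycle are independent. For index $i$, let $x\ge y$ be the probabilities of the two constant sign patterns, and let $\kappa_i$ be the sign of the first. Every other pair of complementary sign patterns has probabilities with product $xy$, and hence with sum at least $2y$. So exposure has probability at least $(2^C-2)y$.

Summing over real cycles, a bit inconsistent with $\kappa$ is recorded before any exposure with probability at most $1/(2^C-1)$. Otherwise the policy is safe.

**Part 1, from policy to prover.** A lossless policy reaches $\bot$ with probability zero. We may make it deterministic by choosing an action in its support after each history.

Against $\nu_\kappa$ it never deviates. Indeed, a first deviation in a decoy is fatal. Wherever a real cycle can start, a decoy with the same sign can also start, and the policy would deviate in that decoy too.

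Now consider trajectories on which every read consists of two cycles, with signs $+$ and then $-$. For every key and finite coin sequence, such a trajectory has positive probability, since either cycle can be the real one. Until the verifier halts, the observations on it do not depend on the key. The policy's bits on these observations thus define a prover that is never rejected.

**Part 2.** Fix a policy and play $\nu_\kappa$ with a uniform key. We modify the process twice.

*First, make deviations in real cycles fatal too.* This matters only if the first deviation occurs in a real cycle. Given the key and the entire past, a real cycle with sign $\sigma$ starts with probability at most $\rho$. A decoy with sign $\sigma$ starts with probability $(1-\rho)/2$. Up to its first deviation, the policy behaves identically in the two. Summing over cycles gives
$$\Pr[\text{first deviation in a real cycle}]\le\frac{2\rho}{1-\rho}\Pr[\text{first deviation in a decoy}].$$
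The two probabilities sum to at most $1$, so the left side is at most $2\rho$.

In the modified process, sample in advance the string of cycle signs for each read. Whether and when $\bot$ is reached is a function of these strings, the key, the coins and the policy's randomness. It does not otherwise depend on which cycles are real.

*Second, replace each of the first $Q$ strings by a uniform string of the same length,* while still giving the verifier the true key. A read has length $N=G+1+G'$, where $G,G'$ are independent and take the value $g\ge0$ with probability $\rho(1-\rho)^g$. Hence
$$\Pr[N=j]=j\rho^2(1-\rho)^{j-1},\qquad \mathbb E[1/N]=\rho,\qquad \mathbb EN\le2/\rho.$$
Given $N$, the real position is uniform. The string therefore has density $1+\kappa_iN^{-1}\sum_j\sigma_j$ with respect to the uniform law. By Cauchy–Schwarz its total variation distance from uniform is at most $1/(2\sqrt N)$, whose mean is at most $\sqrt\rho/2$. The replacement changes any probability by at most $Q\sqrt\rho/2$.

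Now the strings are independent of the key. The policy's bits define a randomized prover, extended arbitrarily after a deviation. Both deviation and rejection lead to $\bot$, so $\bot$ is reached within $Q$ rounds with probability at least $1-\alpha$.

It remains to count the reward collected on the way. The first $Q$ rounds take an expected $1+Q(2C/\rho+2)\le5QC/\rho$ steps at most, and each step contributes at most $1-\gamma$. Adding the four terms bounds the average value against $\nu_\kappa$, and hence the worst-case value. ∎

### C.2 A keyed verifier can check an exponentially long tape

An *interactive machine* is a one-tape Turing machine that receives, at each step, a prover bit followed by a public coin.

**Lemma 4.** *Fix an interactive machine and $\theta\in(0,1)$. Suppose that on input $u$ it halts on every run and uses at most $2^n$ cells. In time $\mathrm{poly}(n,|u|)$ one can build a keyed verifier with the following properties.*

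1. *If some prover makes the machine accept for all coins, then some prover makes the verifier accept for all keys and coins.*
2. *The prover bits and coins in a fixed subsequence of rounds determine a run of the machine. Fix a deterministic prover and all coins. If this run rejects after $t$ steps, then for at least a $1-\theta$ fraction of keys the verifier rejects within $(t+1)2^n\mathrm{poly}(n,|u|)$ rounds.*

*Proof.* Write a configuration as a word $y$ of length $2^n$ over a fixed alphabet that includes the head and control state. Each cell of the successor is determined by three adjacent cells, the prover bit and the coin.

Embed the alphabet in a field $\mathbb F$ of characteristic two with $n/\theta\le|\mathbb F|=O(n)$. The key encodes a uniform point $z\in\mathbb F^n$. For an address $x\in\{0,1\}^n$ and a configuration $y$, put
$$g(x)=\sum_ix_iz_i,\qquad h(y)=\sum_xy_x\prod_{i:x_i=1}z_i.$$
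For distinct addresses or distinct configurations, the difference of fingerprints is a nonzero polynomial in $z$ of degree at most $n$. By the Schwartz–Zippel lemma it vanishes for at most a $\theta$ fraction of keys.

There is one *pass* per configuration. A pass begins with the prover bit and coin for the next machine step. The prover then sends a record for each $x=0,\dots,2^n-1$. The record consists of the address $x$, least significant bit first, and the triple $(y_{x-1},y_x,y_{x+1})$, with end marks at the boundaries. The pass ends after the record with the all-ones address.

The verifier rejects when any of the following checks fails.

- It checks directly the syntax, the end marks, that the first address is zero, and that consecutive triples overlap correctly. In the first pass it also checks directly that $y$ is the initial configuration.
- While reading an address $x$, it computes $g(x)$ and $g(x+1)$, the latter using a carry bit. It compares $g(x)$ with the value predicted by the preceding record in the pass.
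- It accumulates $h(y)$ and $h(y')$, where $y'$ is the successor of $y$. At the end of each pass after the first, it compares $h(y)$ with the successor fingerprint from the preceding pass.

If a pass survives all checks and its configuration is halting, the verifier accepts or rejects accordingly.

The verifier fetches any $z_i$ it needs by idling for $\ell$ rounds while the key goes by. We pad these waits so that all correct passes have the same length. It stores a constant number of field elements and of counters with polynomial range. So it has polynomially many states, and its transition table is computable in polynomial time.

A correct transcript passes all checks for every key, which proves part 1.

For part 2, the transcript does not depend on the key. If it describes the run correctly through its rejecting configuration, the verifier rejects. Otherwise consider the first incorrect pass. Either a direct check fails, or there is a first wrong address, or all addresses are right and $y$ differs from the true configuration. In the last two cases the verifier compares fingerprints of two fixed distinct objects before it can accept. For at least a $1-\theta$ fraction of keys, it therefore rejects by the scheduled end of that pass. ∎

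### C.3 The reductions

**Hardness in Theorem 5.** Alternating exponential space equals 2EXPTIME [17]. Thus each language in 2EXPTIME has an interactive machine that halts on every run and uses at most $2^n$ cells, with $n=\mathrm{poly}(|u|)$. An input $u$ is in the language exactly when some prover makes the machine accept for all coins.

Apply Lemma 4 with $\theta=1/2$. If $u$ is in the language, some prover is never rejected. If it is not, take any deterministic prover and fix the coins that the machine does not use. Some choice of the remaining coins makes the run reject, so the verifier rejects for some key. Lemma 3(1) with $\rho=\gamma=1/2$ completes the reduction. ∎

**Hardness in Theorem 4.** Fix a rational $0<\theta\le\delta/6$. Every PSPACE language has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $\theta$ [18]. By padding, every EXPSPACE language has an interactive machine with these guarantees whose time and space are at most $2^n$, with $n=\mathrm{poly}(|u|)$.

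Apply Lemma 4. For inputs in the language, some prover is never rejected. For other inputs, every prover is rejected within $Q=2^{\mathrm{poly}(|u|)}$ rounds with probability at least $1-2\theta$. Add unused verifier states if necessary so that $1/(2^C-1)\le\delta$. Apply Lemma 3 with
$$\rho=(\theta/Q)^2,\qquad 1-\gamma=\frac{\theta\rho}{5QC}.$$
Both numbers have polynomial bit length.

For inputs in the language, $\mathrm{val}_{\rm det}=1$ and $\mathrm{val}_1\ge1-\delta$. For other inputs,
$$\mathrm{val}_1\le\mathrm{val}_{\rm det}\le2\theta+2\theta+\theta+\theta\le\delta.\qquad∎$$
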